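# The Limit of Stochastically Fair Reductions: Slack η Costs Θ(log log 1/η) in Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair reduction turns an arbitrary hierarchical clustering into one whose clusters all reflect the color proportions of the data. For randomly colored points, Knittel, Springer, Dickerson and Hajiaghayi (ICML 2023) gave a reduction that meets these proportions up to constant slack, with a logarithmic loss in Dasgupta's cost. We determine how far this can be improved. With slack $\eta$, the optimal loss is $\Theta(\log\log\min\{n,1/\eta\})$. The lower bound is an explicit graph on which, with overwhelming probability, every fair hierarchy is this expensive, even one chosen after the colors are seen. The upper bound is a polynomial-time reduction for any graph and any input hierarchy. In particular, exact fairness for randomly shuffled colors costs a factor of $\Theta(\log\log n)$.

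## 1 Introduction

Fair clustering asks that each protected class, or color, make up about the same share of every cluster as of the whole dataset (Chierichetti et al., 2017). In a hierarchical clustering, this must hold at all resolutions at once. The usual measure of quality is the cost of Dasgupta (2016), which has an $O(\sqrt{\log n})$-approximation without constraints (Charikar & Chatziafratis, 2017).

Ahmadian et al. (2020) gave the first fair approximation for cost. Knittel et al. (2023a; 2023b) improved the factor, for approximate fairness, with reductions that edit a given $\gamma$-approximate hierarchy. The first of these two papers also introduced *stochastic fairness*, in which colors are random, and obtained its smallest fair factor there. That factor grows with $n$ and is quadratic in the inverse slack.

All three papers measure their output against the unconstrained optimum, and none bounds the necessary loss from below. Randomly colored clusters are nearly fair to begin with, so one might hope for a loss that depends on neither $n$ nor the slack. We show that this is impossible and find the true rate.

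| | Colors | Fairness | Cost over unconstrained optimum |
|---|---|---|---|
| Ahmadian et al. (2020) | adversarial, 50/50 | exact | $O(n^{5/6}\log^{5/4}n)$ |
| Knittel et al. (2023b) | adversarial | approximate | $O(\gamma\log^2 n)$ |
| Knittel et al. (2023a) | random | constant slack | $O(\gamma\log n)$ |
| This work | random | slack $\eta$ | $O(\gamma\log\log(1/\eta))$ |
| | random | exact | $O(\gamma\log\log n)$ |
| | random | slack $\eta\ge0$ | $\Omega(\log\log\min\{n,1/\eta\})$ |

*Table 1. Earlier bounds, as their authors report them, and ours. Our upper bounds hold in expectation and use the realized colors (see Appendix A).*

### 1.1 Our Contributions

Our first result is an exactly fair reduction with loss $O(\log\log n)$ (Theorem 4.1). It splits a cluster roughly and then cancels the remaining color imbalance by moving small subtrees. Deeper levels offer more subtrees to choose from, so the number of correct digits grows geometrically from one move to the next.

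Our second result lowers the loss to $O(\log\log(1/\eta))$ when slack $\eta$ is allowed (Theorem 4.5). For constant slack this gives an $O(\sqrt{\log n})$-approximation, where Knittel et al. (2023a) report $O(\log^{3/2}n)$.

Our main result is that both factors are optimal (Theorem 4.6). On a suitable graph, every coarse picture of a cheap hierarchy has a short description. Every coarse picture of a fair hierarchy is an unlikely coincidence and needs a long description. Comparing the two over all degrees of coarseness produces a harmonic sum.

The closest lower bound we know is that of Alon et al. (2022), who use a first-moment count to bound the cuts needed for one fair division of a random necklace. Our graph is a hierarchical interaction in the style of Dyson (1969), and counting coarse pictures at many scales follows the spirit of Fisher et al. (1984). Our rough split is necklace splitting (Hobby & Rice, 1965; Alon, 1987). Hitting a target with few random summands is familiar from random subset sum (Lueker, 1998).

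## 2 Preliminaries

### 2.1 Optimization Problem

The input is a graph $G=(V,E,w)$ on $n$ points with nonnegative similarities. A hierarchy $T$ is a rooted tree with leaf set $V$. We identify each node with its cluster of leaves. To *flatten* a cluster is to make its points its children.

**Definition 2.1** (Dasgupta, 2016). Let $n_T(e)$ be the size of the smallest cluster containing both ends of $e$. Then $\mathrm{cost}(T)=\sum_e w(e)n_T(e)$. The minimum over all hierarchies is $\mathrm{OPT}$.

We write $w(\partial S)$ for the weight leaving a set $S$, and $w(P)$ for the weight between different parts of a partition $P$. Logarithms are base 2.

### 2.2 Fairness and Stochastic Fairness

Fix $\lambda\ge2$ colors with positive rational proportions $p_1,\dots,p_\lambda$ summing to 1. Let $q$ be their least common denominator, and assume $q\mid n$ and $n\ge4$. Hidden constants depend only on $p$.

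Let $\ell(S)$ count the points of color $\ell$ in $S$. The *imbalance* of $S$ is
$$x(S)=(\ell(S)-p_\ell|S|)_{\ell\in[\lambda]}.$$
It is additive over disjoint sets. If $q$ divides $|S|$, it lies in $\Lambda=\{z\in\mathbb Z^\lambda:\sum_\ell z_\ell=0\}$. All norms are maximum norms.

**Definition 2.2.** A set $S$ is **$\eta$-fair** if $\|x(S)\|\le\eta|S|$. A hierarchy is $\eta$-fair if its non-singleton clusters are $\eta$-fair and no node has both leaf and non-leaf children. **Exact** fairness is the case $\eta=0$.

This is Definition 2.3 of Knittel et al. (2023a) with $\alpha_\ell=p_\ell-\eta$ and $\beta_\ell=p_\ell+\eta$.

**Definition 2.3.** In the **independent model**, each point independently receives color $\ell$ with probability $p_\ell$. The **shuffled model** is the independent model conditioned on $x(V)=0$. In both, the graph and input hierarchy are fixed before the colors are drawn.

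The independent model is their stochastic model with $p_\ell(v)=p_\ell$. The shuffled model makes exact fairness feasible.

We use three standard facts about a fixed set $S$ of $s$ points. The first two follow from Stirling's formula in the independent model. The third holds in both models (Hoeffding, 1963).

- **(P1)** Each value of $x(S)$ has probability $O(s^{-(\lambda-1)/2})$. Each value of its first coordinate $x_1(S)$ has probability $O(s^{-1/2})$.
- **(P2)** If $q\mid s$, each $z\in\Lambda$ with $\|z\|\le\sqrt{s/q}$ has $\Pr[x(S)=z]=\Omega(s^{-(\lambda-1)/2})$.
- **(P3)** $\Pr[\|x(S)\|>t]\le2\lambda e^{-2t^2/s}$.

By (P2), passing to the shuffled model multiplies any probability by at most $O(n^\lambda)$. For an event determined by at most $n/2$ fixed points, the factor is $O(1)$, by (P1) applied to the other points.

## 3 Tree Properties and Operators

This section prepares the reductions. The lower bound in Section 4.3 does not depend on it.

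Set $g=12q$ and $\kappa=(\lambda+3+2q)(g+1)$. Let $d_1$ and $K$ be sufficiently large constants. Assume $n>K$, and let $J$ be the largest integer with $K16^J<n$.

We may take the input $T$ to be binary, since refining it does not increase cost. Theorem 4.1 of Knittel et al. (2023a) converts $T$ in polynomial time into a binary $T_1$ in which each child holds at least a third of its parent, with $\mathrm{cost}(T_1)\le\frac32\mathrm{cost}(T)$. Order the points as the leaves of $T_1$.

**Definition 3.1.** For $0\le j\le J$, the **blocks of level $j$** are the maximal clusters of $T_1$ with at most $16^j$ points. The level-$(j-d)$ blocks inside a level-$j$ block lie at **depth $d$** below it. Those at depth 1 are its children.

A level-$j$ block is an interval with more than $16^j/3$ points. Let $W_j(A)$ be the sum of $w(\partial B)$ over the level-$j$ blocks $B\subseteq A$. An edge leaving such a block has $n_{T_1}(e)>16^j$, so
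$$\sum_j16^jW_j(V)=O(\mathrm{cost}(T)).\tag{1}$$

### 3.1 Tree Operators

The first operator halves several quantities at once, approximately.

**Lemma 3.2** (Coarse split). *Let $C$ be partitioned into a sequence of units, each carrying a vector in $\mathbb R^{\lambda+3}$ of norm at most $g+1$. The units can be divided into sides $S$ and $C\setminus S$ so that $q$ divides $|S|$, the sequence changes sides at most $\kappa$ times, and each side's vector sum is within $\kappa$ of half the total.*

The second operator, *tuning*, removes the remaining imbalance using pieces of one block. We confine its damage to a sparse subtree, so that most smaller blocks stay usable.

**Definition 3.3.** Let $A$ be a block of level $h$, and put $Z_0=\{A\}$. For $d=1,\dots,h$, scan the children of the blocks in $Z_{d-1}$ from left to right, adding each to whichever of two piles has fewer points. A fair coin names one pile $Z_d$ and the other $O_d$. The **zone** of $A$ is $\bigcup_dZ_d$. The blocks of $O_d$ are its **offshoots** of depth $d$.

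The offshoots of $A$ are pairwise disjoint. Any block inside $A$ that contains a zone block, or strictly contains an offshoot, is in the zone.

Put $d^+=d+\lfloor d/(4\lambda)\rfloor$, and call the depths $d_1,d_1^+,d_1^{++},\dots$ *scheduled*. They grow geometrically, so $O(\log\log n)$ of them are at most $J$.

At each scheduled depth $d\le h$, form as many disjoint *bundles* as possible, each a union of $g$ offshoots from $O_d$ whose sizes are congruent modulo $q$. Bundle sizes are then multiples of $q$. Let $\omega_d(A)$ be twice the average of $w(\partial U)$ over these bundles $U$. Call $U$ *cheap* if $w(\partial U)\le\omega_d(A)$. None of these choices depends on the colors.

**Lemma 3.4.** *Each zone block has at most $3/4$ of its points in zone children. At each scheduled depth $d\le h$, there are at least $8^d/(16g)$ cheap bundles, and $\mathbb E\,\omega_d(A)\le16g\cdot16^{-d}W_{h-d}(A)$.*

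We now look at the colors. Write $\sigma_d=4^{h-d}$, the typical scale of imbalance at depth $d$.

**Definition 3.5.** A depth $d\le h$ is **good** for $A$ if both conditions hold:

- **(G1)** Every block $B$ at depth $d$ below $A$ has $\|x(B)\|\le2^{-d}4^h$.
- **(G2)** If $d$ is scheduled, then for every $y\in\Lambda$ with $\|y\|\le\sigma_d$, at least $5^d$ cheap bundles $U$ of depth $d$ satisfy $\|x(U)-y\|\le\sigma_{d^+}$.

The **resolution** $D(A)$ is the least scheduled $d<h$ such that all depths in $[d,h]$ are good. If there is none, $D(A)=h$.

**Lemma 3.6.** *In the shuffled model, $\Pr[D(A)\ge d]=O(\exp(-2^{d/2}))$.*

**Lemma 3.7** (Tuning). *If $D(A)<h$, then every $t\in\Lambda$ with $\|t\|\le\kappa4^h$ equals $x(M)$ for some $M\subseteq A$ made of cheap bundles of depth $D(A)$ and at most one cheap bundle of each greater scheduled depth.*

## 4 Fair Reductions and Their Limit

### 4.1 Exactly Fair Hierarchical Clustering

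**Theorem 4.1.** *In the shuffled model, a randomized polynomial-time algorithm turns any hierarchy $T$ into an exactly fair hierarchy $T'$ with $\mathbb E\,\mathrm{cost}(T')=O(\log\log n)\,\mathrm{cost}(T)$. Every internal node of $T'$ has either at most $K$ leaf children, or two children that each hold at least a third of it.*

For $n\le K$ the flat tree suffices. Otherwise the algorithm works from the top down, and breaks up unusually colored blocks more finely than others. Define
$$\varphi(A)=\min_{\text{blocks }A'\supseteq A}\big(\mathrm{level}(A')-D(A')\big).$$
The *cells* of $A$ are the level-$\varphi(A)$ blocks inside it. We call $A$ *shattered* if $\varphi(A)=0$. As we descend, cells only get finer, and children of shattered blocks are shattered.

In round $j$, a cluster $C$ has the following data.

- Its *units* are its nonempty intersections with the cells of level-$j$ blocks, in leaf order.
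- A block is *spent* if it belongs to the zone of a block already tuned. We write $\mathrm{sp}(C)$ for the total size of the spent, unshattered level-$j$ blocks meeting $C$.
- A *scar* is a pair $(y,z)$ of points adjacent in leaf order such that $y\in C$ lies in an unshattered level-$j$ block, $z\notin C$, and neither was moved by Step 2 or 3 of the split that separated them. We write $\mathrm{sc}(C)$ for the number of scars.

A unit $U$ in a level-$j$ block $A$ carries the vector
$$\big(x(U)/4^j,\ \ |U|/16^j,\ \ \#\{\text{scars }(y,z):y\in U\},\ \ \theta\big).$$
Here $\theta=|A|/16^j$ if $A$ is spent and unshattered and $U$ is the first unit of $C$ in $A$. Otherwise $\theta=0$.

> **Algorithm 1: ExactFairHC**
>
> Start with the single cluster $V$. For $j=J,\dots,0$, while some current cluster $C$ has more than $K16^j$ points:
>
> 1. Divide the units of $C$ into two sides by Lemma 3.2.
> 2. If one side contains a whole level-$j$ block $A$ that is neither spent nor shattered, tune $A$: apply Lemma 3.7 with $t$ equal to that side's imbalance, and move $M$ to the other side.
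> 3. Otherwise, for each color, move its excess from the side that has it to the other side, using only points of shattered level-$j$ blocks.
> 4. Make the two sides the children of $C$.
>
> Flatten the remaining current clusters.

If $x(C)=0$, Step 1 leaves opposite imbalances in $\Lambda$ of norm at most $\kappa4^j$, and Step 2 or 3 cancels them. The next two lemmas show that the steps can always be carried out.

**Lemma 4.2.** *Every unit's vector has norm at most $g+1$.*

**Lemma 4.3.** *Whenever Step 3 is reached, the points it needs exist. Each child of a split holds between $1/3$ and $2/3$ of its parent.*

For the cost, we charge every block as though it were tuned. This avoids conditioning on the algorithm's history.

**Lemma 4.4.** *The weight of the edges separated in round $j$ is at most*
$$\sum_{A\text{ of level }j}\Big(W_{\varphi(A)}(A)+\sum_{\text{scheduled }d\le j}\omega_d(A)\Big).$$

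Lemmas 4.2 and 4.3 give the fairness and shape claimed in Theorem 4.1. The cost follows by inserting Lemmas 3.4 and 3.6 into Lemma 4.4.

### 4.2 Hierarchical Clustering with Slack

**Theorem 4.5.** *Let $0\le\eta\le1/4$. Assume the shuffled model, or the independent model with $\eta\ge n^{-1/8}$. A randomized polynomial-time algorithm turns any $T$ into a hierarchy $T'$ that is $\eta$-fair whenever $V$ is, with*
$$\mathbb E\,\mathrm{cost}(T')=O(\log\log\min\{n,1/\eta\})\,\mathrm{cost}(T).$$

By (P3), $V$ is $\eta$-fair with probability at least $1-2\lambda e^{-n^{3/4}}$. Clusters larger than $\eta^{-8}$ are almost always fair without help, so we run Algorithm 1 only inside regions of about that size.

### 4.3 The Lower Bound

Our main result shows that no reduction does better, whatever its running time.

**Theorem 4.6.** *For every $n$ and every $0\le\eta\le1/4$, there is a graph on $n$ points such that, in either model, with probability $1-O(e^{-\sqrt n/2})$, every $\eta$-fair hierarchy $T$ satisfies*
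$$\mathrm{cost}(T)=\Omega(\log\log\min\{n,1/\eta\})\cdot\mathrm{OPT}.$$

**The graph.** Let $L=\lceil\log n\rceil$ and $H=\lfloor\min\{\log(1/\eta),(\log n)/10\}\rfloor$. We may assume that $H$ exceeds a large constant, since otherwise $\mathrm{cost}(T)\ge\mathrm{OPT}$ suffices.

Place $V$ at level $L$ of a *reference tree*. Halve each node as evenly as possible to get the next level, discarding empty sets. A level-$j$ node has between $2^{j-1}$ and $2^j$ points, level 0 consists of singletons, and each child holds at least a third of its parent. In this subsection and its proofs, "node" refers to this tree. Define
$$a_j=\min\{1,2^{(H-j)/2}\},\qquad w(y,z)=\sum_{\text{nodes }u\ni y,z}\frac{a_{\mathrm{level}(u)}}{|u|^2}.$$
The terms of a level-$j$ node $u$ contribute at most $a_j|u|/2$ to the cost of the reference tree. Hence
$$\mathrm{OPT}\le\frac n2\sum_{j\ge1}a_j\le nH.\tag{2}$$

**Bins and switches.** Fix any hierarchy $T$. Let $P_i$ be its partition into maximal clusters of size at most $2^i$. Put $m_i=n/2^i$ and $c_i=w(P_i)/m_i$. An edge is cut by $P_i$ exactly when $n_T(e)>2^i$, so
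$$\sum_ic_i\le2\,\mathrm{cost}(T)/n.\tag{3}$$

We merge these clusters into nested partitions $Q_i$, whose parts we call *bins*. Let $Q_L=\{V\}$. Within each bin of $Q_{i+1}$, collect parts of $P_i$, closing a new bin once it has at least $2^i$ points, and add any leftover to the last closed bin. For $i<L$, bins of $Q_i$ have sizes in $[2^i,3\cdot2^i)$. Thus $m_i/3\le|Q_i|\le m_i$, and each bin of $Q_{i+1}$ contains at most five bins of $Q_i$.

The bins that hold a strict majority of a node $u$ form a chain. Choose a representative point of $u$ in the smallest one. The *$i$-label* of $u$ is the bin of $Q_i$ containing this representative. In particular, if a bin of $Q_i$ holds a strict majority of $u$, it is the $i$-label.

An *$i$-switch* is a node whose $i$-label differs from its parent's. For $j<i<L$, let $k_{ij}m_i$ be the number of $i$-switches at level $j$. Every switch costs cut weight, however deep it lies.

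**Lemma 4.7.** *For every $i<L$, $\ a_i\sum_{j<i}k_{ij}\le24c_i$. Moreover, $P_i$ has at most $32c_im_i$ singleton parts.*

**Coarse pictures.** For $1\le D\le i$ and $C\in Q_i$, let $\widetilde C$ be the union of the level-$(i-D)$ nodes with $i$-label $C$. The nonempty sets $\widetilde C$ form a partition $Q_i^D$. Describing it requires no switches below level $i-D$.

**Lemma 4.8.** *A decoder depending only on $n,i,D$ recovers $Q_i^D$ from a string of $O(m_i\,\mathrm{len}(i,D))$ bits, where*
$$\mathrm{len}(i,D)=1+\sum_{r=i}^{L-1}2^{i-r}\sum_{j=i-D}^{r-1}(r-j)k_{rj}.$$

Call a pair of integers $(i,D)$ *admissible* if $H/2\le i\le H$ and $\sqrt H\le D\le H/2$. A partition of $V$ into at most $m_i$ parts is *$(i,D)$-lucky* if at least $m_i/6$ of its parts $S$ satisfy
$$|S|\ge2^{i-1}\quad\text{and}\quad|x_1(S)|\le2^{i/2-D/8}.$$
Luck is too rare to have a short description.

**Lemma 4.9.** *In either model, with probability $1-O(e^{-\sqrt n/2})$:*

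*(a) for each $j\le H$, $\ \sum_{u\text{ of level }j}x_1(u)^4\le2n2^j$;*

*(b) for each admissible $(i,D)$, no string of at most $Dm_i/100$ bits decodes to an $(i,D)$-lucky partition.*

A cheap fair hierarchy has to be lucky, because its few deep switches cannot correct much imbalance.

**Lemma 4.10.** *Suppose (a) holds, $T$ is $\eta$-fair, $(i,D)$ is admissible, and $c_i\le H$. Then $Q_i^D$ is $(i,D)$-lucky.*

Lemmas 4.8–4.10 force $\mathrm{len}(i,D)=\Omega(D)$. We sum these inequalities with weights $D^{-2}$. The left sides total $O(H+\mathrm{cost}(T)/n)$ by Lemma 4.7, and the right sides total $\Omega(H\log H)$. Together with (2), this gives Theorem 4.6.

## References

Ahmadian, S., Epasto, A., Knittel, M., Kumar, R., Mahdian, M., Moseley, B., Pham, P., Vassilvitskii, S., and Wang, Y. Fair hierarchical clustering. *NeurIPS*, 2020.

Alon, N. Splitting necklaces. *Adv. Math.* 63, 1987.

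Alon, N., Elboim, D., Pach, J., and Tardos, G. Random necklaces require fewer cuts. arXiv:2112.14488, 2022.

Charikar, M. and Chatziafratis, V. Approximate hierarchical clustering via sparsest cut and spreading metrics. *SODA*, 2017.

Chierichetti, F., Kumar, R., Lattanzi, S., and Vassilvitskii, S. Fair clustering through fairlets. *NeurIPS*, 2017.

Dasgupta, S. A cost function for similarity-based hierarchical clustering. *STOC*, 2016.

Dyson, F. J. Existence of a phase-transition in a one-dimensional Ising ferromagnet. *Comm. Math. Phys.* 12, 1969.

Fisher, D. S., Fröhlich, J., and Spencer, T. The Ising model in a random magnetic field. *J. Stat. Phys.* 34, 1984.

Hobby, C. R. and Rice, J. R. A moment problem in $L_1$ approximation. *Proc. AMS* 16, 1965.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

Knittel, M., Springer, M., Dickerson, J., and Hajiaghayi, M. Generalized reductions: Making any hierarchical clustering fair and balanced with low cost. *ICML*, 2023a. arXiv:2205.14198.

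Knittel, M., Springer, M., Dickerson, J., and Hajiaghayi, M. Fair, polylog-approximate low-cost hierarchical clustering. *NeurIPS*, 2023b. arXiv:2311.12501.

Lueker, G. S. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms* 12, 1998.

## A Limitations

Our reductions read the realized colors, assume the same rational color probabilities at every point, and bound cost in expectation. The stochastic reduction of Knittel et al. (2023a) never reads the colors and allows point-dependent probabilities. The lower bound applies to their setting as it stands.

For $\eta<n^{-1/8}$, our matching upper bound covers only the shuffled model. Some restriction is needed, since under independent colors $V$ itself is usually unfair when $\eta\ll n^{-1/2}$.

Theorem 4.6 compares with the unconstrained optimum, as the earlier guarantees do. It is not a hardness result for approximating the best fair hierarchy. Finally, our constants are large, and we make no empirical claims.

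## B Proofs: Tree Properties and Operators

**Proof of Lemma 3.2.** The Hobby–Rice theorem states that for any $r$ integrable functions on an interval, some $\pm1$-valued function with at most $r$ sign changes is orthogonal to all of them. Take $r=\lambda+3$, and represent the $k$th unit by $[k-1,k)$, with the functions equal there to its coordinates. Assign each unit by the sign at the start of its interval. This gives at most $r$ side changes and an error of at most $r(g+1)$.

Now take a minimal family of units in $S$ whose total size is congruent to $|S|$ modulo $q$. It has fewer than $q$ members, because any $q$ integers have a nonempty subfamily summing to $0$ modulo $q$. Moving the family across makes $|S|$ divisible by $q$. It adds at most $2q$ side changes and $q(g+1)$ error. ∎

**Proof of Lemma 3.4.** At depth $d$, the piles never differ by more than $16^{h-d}$ points. While the children of one block $B$ are scanned, each pile therefore gains at most $|B|/2+16^{h-d}\le(1/2+3/16)|B|$ points. This proves the first claim.

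If $Z_{d-1}$ covers $\mu$ points, each pile gets at least $(\mu-16^{h-d})/2$. By induction, each pile at depth $d$ covers at least
$$2^{-d}\Big(|A|-\sum_{t\ge1}2^{t-1}16^{h-t}\Big)\ge2^{-d}16^h\Big(\frac13-\frac1{14}\Big)\ge\frac{2^{-d}16^h}4$$
points. So $|O_d|\ge8^d/4$. For $d\ge d_1$ there are at least $|O_d|/g-q\ge8^d/(8g)$ bundles, and at least half of them are cheap.

It follows that $\omega_d(A)\le16g\,8^{-d}\sum_{B\in O_d}w(\partial B)$. Each block at depth $d$ is in $O_d$ with probability exactly $2^{-d}$, which gives the last claim. ∎

**Proof of Lemma 3.6.** Since $|A|\le n/2$, we may work in the independent model. Fix the coins. There are at most $3\cdot16^d$ blocks at depth $d$, so by (P3), (G1) fails with probability at most $6\lambda16^d\exp(-2\cdot4^d)$.

For (G2), put $\rho=\sigma_{d^+}/2$, so that $(\sigma_d/\rho)^{\lambda-1}=O(2^{d/2})$. Let $Y$ be a maximal subset of $\{y\in\Lambda:\|y\|\le\sigma_d\}$ with pairwise distances greater than $\rho$. By volume, $|Y|=O(2^{d/2})$. It suffices that each $y\in Y$ has $5^d$ cheap bundles with imbalance within $\rho$ of $y$.

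There are $\Omega(\rho^{\lambda-1})$ points of $\Lambda$ within $\rho$ of $y$; for small $\rho$, the point $y$ itself suffices. All of them have norm at most $2\sigma_d$. A bundle has size $s\in(4q\sigma_d^2,12q\sigma_d^2]$, so $2\sigma_d\le\sqrt{s/q}$. By (P2), its imbalance lands within $\rho$ of $y$ with probability $\Omega(2^{-d/2})$.

The cheap bundles are disjoint, so these events are independent. The expected number that occur is $\Omega(2^{5d/2})$, which is at least $2\cdot5^d$ for $d\ge d_1$. By a Chernoff bound, fewer than $5^d$ occur with probability at most $\exp(-5^d/4)$. Altogether, depth $d$ is bad with probability $O(\exp(-2^d))$.

The lemma is trivial for $d\le d_1$. Otherwise, let $d'$ be the largest scheduled depth below $d$, so that $d'\ge d/2$. If $D(A)\ge d$, some depth in $[d',h]$ is bad. Summing over these depths finishes the proof. ∎

**Proof of Lemma 3.7.** Write $D=D(A)$. Start with $M=\emptyset$ and track the residual $z=t-x(M)\in\Lambda$.

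While $\|z\|>\sigma_D$, round the coordinates of $\sigma_Dz/\|z\|$ up or down to get $y\in\Lambda$. Since $\sigma_D$ and $\|z\|$ are integers, $\|y\|\le\sigma_D$ and $\|z-y\|\le\|z\|-\sigma_D$. Add to $M$ an unused cheap bundle of depth $D$ whose imbalance is within $\sigma_{D^+}\le\sigma_D/4$ of $y$. This lowers $\|z\|$ by at least $3\sigma_D/4$, so it happens at most $2\kappa4^D$ times. As $2\kappa4^D+1\le5^D$, (G2) supplies all these bundles and one more.

Now go through the scheduled depths $d=D,D^+,\dots$ up to $h$. On reaching $d$ we have $\|z\|\le\sigma_d$. One cheap bundle from (G2), with $y=z$, leaves $\|z\|\le\sigma_{d^+}$. At the last depth $d^+>h$, so $\|z\|<1$ and $z=0$. ∎

## C Proofs: Results

### C.1 ExactFairHC

Lemmas 4.2 and 4.3 are proved together by induction over the splits. Each proof assumes that all earlier splits were carried out.

**Proof of Lemma 4.2.** The size coordinate and $\theta$ are at most 1. The two points of a scar were put on different sides by Step 1, so they lay in different cells then and still do. Cells are intervals, so a unit has at most two scars.

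It remains to bound $x(U)$, where $U=C\cap B$ and $B$ is a cell of the level-$j$ block $A$. If $A$ is shattered, $U$ is a single point. Otherwise $D(A)<j$, and (G1) for $A$ applies to $B$ and all blocks inside it. This settles the case $U=B$.

If $U\ne B$, consider the split of the smallest ancestor of $C$ that contains $B$. So far, no Step 1 has divided $B$ and no Step 3 has touched it. Hence this split tuned some $A'\supseteq A$, and the moved set $M$ divided $B$. No block tuned since then meets $B$, as it would contain $B$ and lie within one cluster. Thus $U$ is $B\cap M$ or $B\setminus M$.

No offshoot in $M$ contains $B$, since $M$ divides $B$. The offshoots of depth $D(A')$ have level at least $\varphi(A)$, so those in $M$ miss $B$. Therefore $B\cap M$ is a union of at most $g$ offshoots of each level. By (G1),
$$\|x(U)\|\le4^j+g\sum_{d\ge1}2^{-d}4^j=(g+1)4^j.\qquad∎$$

**Proof of Lemma 4.3.** Write $b=16^j$. Hidden constants in this proof do not depend on $K$.

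*One split.* Each child $C'$ of a completed split of $C$ satisfies
$$|C'|=\tfrac12|C|\pm O(b),\qquad \mathrm{sc}(C')\le\tfrac12\mathrm{sc}(C)+O(1),\qquad \mathrm{sp}(C')\le\tfrac12\mathrm{sp}(C)+O(b).\tag{4}$$
The first bound holds by Lemma 3.2, because Steps 2 and 3 move $O(b)$ points.

For the second, Step 1 halves the old scars up to $\kappa$ and creates at most $\kappa$ new ones per side. Step 2 moves points of an interval contained in $C$, which carries at most two old scars. Step 3 moves points that carry none.

For the third, a spent unshattered block meeting $C'$ is the block just tuned, or has its first unit on the side of $C'$, or contains a side change.

Since $|C|>Kb$ and $K$ is large, (4) gives the claim about child sizes. A round begins with clusters of size at most $16Kb$, and $(2/3)^7<1/16$. So each root-to-leaf path has at most seven splits per round.

*Between rounds.* The number of scars does not increase. We claim that $\mathrm{sp}(C)$ falls to at most $3/4$ of its value. The zones of two tuned blocks share no block, since otherwise the later one would have been spent. At the start of round $j-1$, each block counted in $\mathrm{sp}(C)$ is therefore a zone child, in the unique zone concerned, of a block counted in round $j$. Lemma 3.4 gives the claim.

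It follows from (4) that $\mathrm{sc}(C)=O(1)$ throughout. The ratio $\mathrm{sp}(C)/|C|$ starts at 0. While it is at most 1, it grows by $O(1/K)$ per split, and it contracts by $3/4$ between rounds. For large $K$, it is therefore always $O(1/K)$.

*Step 3.* Suppose Step 2 finds no block. Let $A$ be an unshattered, unspent level-$j$ block meeting $C$. If $A\subseteq C$, it contains a side change. Otherwise it contains adjacent points $y\in C$ and $z\notin C$. Consider the split that separated them.

- Step 3 moved neither point, since $A$ is unshattered.
- Step 2 moved neither point. Otherwise a moved offshoot would contain exactly one of them. Then $A$ would strictly contain that offshoot and lie inside the tuned block, so $A$ would be spent.

Hence $(y,z)$ is a scar. The number of points of $C$ in unshattered blocks is therefore at most
$$\mathrm{sp}(C)+(\kappa+\mathrm{sc}(C))b=O(|C|/K).$$
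Each side has at least $|C|/3$ points and imbalance at most $\kappa4^j\le\kappa|C|/K$. So each side has at least $|C|/(3q)-O(|C|/K)\ge\kappa4^j$ points of every color in shattered blocks. ∎

**Proof of Lemma 4.4.** The first term covers all edges between different cells. Suppose instead that both ends of a separated edge lie in one cell. Step 1 keeps them together and Step 3 moves neither, so tuning moves exactly one. Bundles of depth $D(A)$ are unions of cells. The edge therefore leaves one of the deeper cheap bundles, of which there is at most one per scheduled depth. Each block is tuned at most once. ∎

**Proof of Theorem 4.1.** By Lemmas 4.2 and 4.3, every split produces two sets of imbalance zero. Such sets are not singletons, so $T'$ is exactly fair and has the stated shape.

Let $A$ have level $j$. If $\varphi(A)=j-d$, then for some $s\ge0$ its ancestor of level $j+s$ has resolution $d+s$. Summing Lemma 3.6 over $s$ bounds the probability of this by $O(\exp(-2^{d/2}))$.

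An edge separated in round $j$ has $n_{T'}(e)\le K16^{j+1}$. Every other edge has $n_{T'}(e)\le K$. By Lemmas 4.4 and 3.4,
$$\mathbb E\,\mathrm{cost}(T')\le K\sum_ew(e)+O(1)\sum_{0\le d\le j\le J}16^{j-d}W_{j-d}(V)\Big(16^de^{-2^{d/2}}+\mathbf 1[d\text{ scheduled}]\Big).$$
The last factor sums to $O(\log\log n)$ over $d\le J$. Now apply (1). ∎

### C.2 Adding Slack

**Proof of Theorem 4.5.** If $\eta<n^{-1/8}$, use Theorem 4.1. Otherwise, decrease $\eta$ if necessary so that $\eta\le1/(3q\lambda)$, and put $N=\eta^{-8}$. If now $n<N$, then $n$ is bounded and the flat tree suffices. So assume $n\ge N$.

*Phase 1: form regions.* Starting from $V$, split any cluster $C$ with $|C|>N$ as follows. Restrict $T$ to $C$, and call its maximal clusters of size at most $|C|/(12q)$ pieces. Collect pieces until they cover at least half of $C$. As in Lemma 3.2, discard fewer than $q$ of them to make the total size divisible by $q$. Split $C$ into this set and its complement.

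Both children hold at least $5/12$ of $C$, and each separated edge has $n_T(e)>|C|/(12q)$. These edges therefore cost at most $12q\,\mathrm{cost}(T)$ in total. The final clusters, called regions, have sizes in $(N/3,N]$ that are divisible by $q$. This phase ignores the colors.

*Phase 2: recolor.* In each region $R$, choose $x_\ell(R)$ uniformly random points of each color $\ell$ with $x_\ell(R)>0$. Give them the missing colors in a uniformly random arrangement. The joint law of the old and new colorings is invariant under permutations of $R$, so the new coloring follows the shuffled model on $R$.

Apply Theorem 4.1 to the new coloring, with $G$ and $T$ restricted to $R$. The expected cost over all regions is $O(\log\log N)\,\mathrm{cost}(T)$.

*Phase 3: prune.* Restore the true colors. Flatten every maximal cluster that has a non-singleton child which is not $\eta$-fair. Every surviving non-singleton cluster other than $V$ is then $\eta$-fair.

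Fix a point $v$. Before pruning, let $\mathcal F$ be the family of non-singleton children of ancestors of $v$. It has $O(1)$ members in each size range $[m,2m]$. Pruning raises the cluster size of an edge at $v$ by at most
$$3\sum_{C\in\mathcal F}|C|\cdot\mathbf 1[C\text{ is not }\eta\text{-fair}].$$
It suffices to show that this has expectation $O(1)$.

A cluster from Phase 1 is a fixed set of size $m>N/3$. By (P3), it is unfair with probability at most $2\lambda\exp(-m^{3/4})$. These clusters contribute $O(1)$.

Let $R$ be the region of $v$. By (P3), more than $\lambda\eta^3|R|$ of its points are recolored with probability at most $2\lambda\exp(-\frac23\eta^{-2})=O(1/N)$. This event contributes $O(1)$.

Outside this event, condition on the new coloring, the coins of Algorithm 1, and the number of recolored points in each new color class. This fixes $\mathcal F$. By permutation invariance, the recolored points form independent uniform subsets of the classes. Each class has at least $|R|/q$ points, so any $t$ given points are all recolored with probability at most $(q\lambda\eta^3)^t$.

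A cluster of size $m$ inside $R$ is unfair only if it contains at least $t=\lfloor\eta m\rfloor+1$ recolored points. This has probability at most
$$(em/t)^t(q\lambda\eta^3)^t\le(eq\lambda\eta^2)^t\le\eta^t.$$
The members of $\mathcal F$ with $t=1$ have total size $O(1/\eta)$, so they contribute $O(1)$. For each $t\ge2$ there are $O(1)$ members, each contributing at most $m\eta^t\le t2^{1-t}$. The total is $O(1)$. ∎

### C.3 The Lower Bound

**Proof of Lemma 4.7.** Let $u$ be an $i$-switch of level $j<i$ with parent $v$. No bin of $Q_i$ holds more than $5/6$ of $v$. Indeed, such a bin would hold a strict majority of both $u$ and $v$, and would be the label of both.

So $Q_i$ separates at least $|v|^2/12$ pairs inside $v$. The term of $v$ in the definition of $w$ then contributes at least $a_{j+1}/12\ge a_i/12$ to $w(Q_i)$. Each node has at most two children, and $w(Q_i)\le w(P_i)=c_im_i$. This proves the first claim.

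Every point shares a level-2 node with another point, so it has an incident edge of weight at least $1/16$. If the point is a singleton of $P_i$, this edge is cut. Each edge is counted at most twice, which proves the second claim. ∎

**Proof of Lemma 4.8.** Number the bins of $Q_r$ inside each bin of $Q_{r+1}$ from 1 to at most 5. The *$r$-digit* of a node is the number of its $r$-label. A node's labels are nested, since they all contain its representative. Hence two nodes have the same $i$-label exactly when their $r$-digits agree for all $i\le r<L$.

For each such $r$ and each of the at most $2m_r$ nodes of level $r$, write down its $r$-digit. Then list the $r$-switches below it of levels $j\in[i-D,r)$, each with its path from that node and its $r$-digit. With delimiters, this takes $O(1)$ bits per level-$r$ node and $O(r-j)$ bits per switch.

Every unlisted node in these levels inherits its parent's $r$-digit. So the string determines all the required digits at level $i-D$, and with them $Q_i^D$. Since $m_r=2^{i-r}m_i$, its length is as stated. ∎

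**Proof of Lemma 4.9.** Work first in the independent model.

(a) We have $\mathbb E\,x_1(u)^4\le\frac3{16}|u|^2+\frac14|u|\le|u|^2$, so the sum has mean at most $n2^j$. It has at most $2n/2^j$ independent terms, each in $[0,2^{4j}]$. By Hoeffding's inequality, it exceeds its mean by $n2^j$ with probability at most $\exp(-n/2^{5j})\le e^{-\sqrt n}$.

(b) Fix a partition with at most $m_i$ parts. By (P1), each part of size at least $2^{i-1}$ satisfies $|x_1(S)|\le2^{i/2-D/8}$ with probability $O(2^{-D/8})$, independently of the others. Since $D\ge\sqrt H$ is large, the partition is lucky with probability at most
$$2^{m_i}\big(O(2^{-D/8})\big)^{m_i/6}\le2^{-Dm_i/50}.$$
There are at most $2^{Dm_i/100+1}$ strings to consider, and the decoder does not see the colors. So (b) fails for a given pair with probability at most $2^{1-Dm_i/100}$, where $m_i\ge n^{9/10}$.

Take a union bound over $j$, $i$ and $D$. For the shuffled model, multiply by $O(n^\lambda)$. ∎

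**Proof of Lemma 4.10.** Let $X$ be the set of $i$-switches of level less than $i-D$. Telescoping along the path from each point to its level-$(i-D)$ ancestor gives, for every $C\in Q_i$,
$$\mathbf 1_C-\mathbf 1_{\widetilde C}=\sum_{u\in X}\big(\mathbf 1[u\text{ has label }C]-\mathbf 1[u\text{'s parent has label }C]\big)\mathbf 1_u.$$
Each switch has a nonzero coefficient for exactly two bins. Since $i\le H$, we have $a_i=1$, and Lemma 4.7 gives $k_{ij}\le24H$. Therefore
$$\sum_{C\in Q_i}\big||C|-|\widetilde C|\big|\le2\sum_{u\in X}|u|\le48H\,2^{i-D}m_i.\tag{5}$$

By Hölder's inequality and (a), the $i$-switches $u$ of level $i-d$ satisfy
$$\sum_u|x_1(u)|\le(24Hm_i)^{3/4}(2n2^{i-d})^{1/4}=O(H\,2^{i/2-d/4}m_i).$$
Summing over $d>D$ bounds $\sum_C|x_1(C)-x_1(\widetilde C)|$ by $O(H2^{i/2-D/4}m_i)$.

Each bin is a union of parts of $P_i$, and each such part is $\eta$-fair or a singleton. By Lemma 4.7 and $\eta2^i\le1$,
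$$\sum_C|x_1(C)|\le\eta n+32Hm_i\le(1+32H)m_i.$$
Since $D\le i$, these two estimates give
$$\sum_C|x_1(\widetilde C)|=O(H\,2^{i/2-D/4}m_i).\tag{6}$$

By (5) and (6), only $O(H2^{-D/8}m_i)$ bins have $|\widetilde C|<2^{i-1}$ or $|x_1(\widetilde C)|>2^{i/2-D/8}$. As $D\ge\sqrt H$ and $H$ is large, this is at most $m_i/6$. There are between $m_i/3$ and $m_i$ bins, so $Q_i^D$ is lucky. ∎

**Proof of Theorem 4.6.** Fix a coloring that satisfies Lemma 4.9, and let $T$ be any $\eta$-fair hierarchy. We show that $\mathrm{cost}(T)=\Omega(nH\log H)$. We may assume $\mathrm{cost}(T)\le nH^2/8$. Then (3) gives $\sum_ic_i\le H^2/4$, so the set
$$I=\{i: H/2\le i\le H,\ c_i\le H\}$$
has at least $H/4$ elements.

For $i\in I$ and $\sqrt H\le D\le H/2$, the partition $Q_i^D$ is lucky by Lemma 4.10. Lemmas 4.8 and 4.9(b) then give $\mathrm{len}(i,D)=\Omega(D)$. Hence
$$\Sigma:=\sum_{i\in I}\ \sum_{\sqrt H\le D\le H/2}\frac{\mathrm{len}(i,D)}{D^2}=\Omega(H\log H).\tag{7}$$

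We now bound $\Sigma$ from above. The constant terms of $\mathrm{len}$ contribute $O(H)$. Fix $j<r$, and write $i=r-s$ with $s\ge0$. The variable $k_{rj}$ appears in $\mathrm{len}(i,D)$ only when $D\ge i-j$. So its coefficient from this $i$ is at most
$$2^{-s}(r-j)\sum_{D\ge\max\{1,i-j\}}D^{-2}\ \le\ 2^{1-s}\,\frac{s+(i-j)}{\max\{1,i-j\}}\ \le\ 2^{1-s}(s+1).$$
Since $i\le H$, only values $s\ge\max\{0,r-H\}$ occur. The total coefficient of $k_{rj}$ is therefore $O(a_r)$. By Lemma 4.7 and (3),
$$\Sigma=O\Big(H+\sum_ra_r\sum_{j<r}k_{rj}\Big)=O\Big(H+\sum_rc_r\Big)=O\big(H+\mathrm{cost}(T)/n\big).$$

Comparing with (7) gives $\mathrm{cost}(T)=\Omega(nH\log H)$, as $H$ is large. By (2),
$$\frac{\mathrm{cost}(T)}{\mathrm{OPT}}=\Omega(\log H)=\Omega(\log\log\min\{n,1/\eta\}).\qquad∎$$

## D Runtime

**Theorem 4.1.** There are $O(n)$ blocks, and their zones and bundles are built by direct scans. Checking (G2) requires testing $n^{O(\lambda)}$ lattice points. A coarse split is found by trying all placements of at most $\lambda+3$ side changes, followed by a dynamic program over residues modulo $q$. Tuning is greedy. There are fewer than $n$ splits, so the total time is $n^{O(\lambda)}$.

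**Theorem 4.5.** Forming regions, recoloring and pruning take polynomial time, and Algorithm 1 runs once per region.
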